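# The optimal restricted eigenvalue inequality for corrupted Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for outlier-robust versions of the Lasso rest on a lower bound for $\|Xb/\sqrt n-\theta\|_2$ that is uniform in the parameter $b$ and the corruption $\theta$. For Gaussian designs, the known bounds have loose or unspecified constants. The one that allows a general perturbation of the design is void once its normalized spectral norm reaches $0.24$. We find the best possible bound for isotropic designs with $p/n\to\infty$ and $\log p=\mathrm o(n)$. It is the value of a transport problem with entropy constraints, and it is asymptotically attained at every pair $(b,\theta)$ of the relevant size, up to rearrangement. For arbitrary covariance we prove non-asymptotic inequalities that tolerate deterministic or adversarial row-sparse perturbations of any size. We also compute the exact limit of the worst-case augmented restricted eigenvalue constant.

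## 1. Introduction

With more parameters $p$ than observations $n$, sparse estimators such as the Lasso remain accurate if the design is bounded below on nearly sparse vectors. This is the *restricted eigenvalue* (RE) condition [5], verified for correlated Gaussian designs in [18]. When some observations are outliers, one can estimate a sparse corruption vector $\theta\in\mathbb R^n$ together with the parameter $b$ [17]. The analysis then needs a lower bound on $\|X^{(n)}b-\theta\|_2$, where $X^{(n)}=X/\sqrt n$.

Thompson and Dalalyan [23, Theorem 1] proved such a bound for $X=G+E$, where $G$ has i.i.d. $\mathcal N_p(0,\Sigma)$ rows and $E$ is a contamination. Let $\varrho^2=\max_j\Sigma_{jj}$. For $n\ge208$, with probability at least $1-2e^{-n/297}$, all $b,\theta$ satisfy
$$
\|X^{(n)}b-\theta\|_2\ge\big(0.24-\|E^{(n)}\Sigma^{-1/2}\|\big)\|[\Sigma^{1/2}b;\theta]\|_2-36\varrho\sqrt{\tfrac{\log p}n}\|b\|_1-33\sqrt{\tfrac{\log n}n}\|\theta\|_1.\tag{1}
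$$
For $E=0$, the leading constant was later raised to nearly $3/4$ [8]. Sub-Gaussian designs and other penalties were treated with unspecified constants in [7, 15, 22].

Our purpose is to find the true right-hand side of (1). Theorem 1 keeps its form, makes its coefficients asymptotically optimal, and removes the smallness condition for deterministic and row-sparse contamination. When $s\log(p/n)$ is comparable to $n$, with $s$ the sparsity, a large deviation effect appears. Theorem 4 captures it for every $\Sigma$ and leads to the exact RE constant in Theorem 3. Our strongest result, Theorem 5, gives the pointwise optimal inequality for $\Sigma=I$.

## 2. Notations and definitions

We write $b_S$ for the restriction of $b$ to $S$, and $b^\sharp$ for the nonincreasing rearrangement of $(|b_j|)_j$. For a matrix $A$, $\|A\|$ is the spectral norm, $\|A\|_{2,2}$ the Frobenius norm and $\|A\|_{2,1}$ the sum of the Euclidean norms of the rows. Let $\|A\|_\Sigma$ be the least $\mu$ such that $\|A^{(n)}b\|_2\le\mu\|\Sigma^{1/2}b\|_2$ for all $b$. Put
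$$
L=\log(p/n),\qquad \sigma(\mu)=\frac2{\mu+\sqrt{\mu^2+4}},\qquad \tau(m,k)=\sqrt{2\log(1+m/k)}.
$$

The letters $g,h$ denote standard Gaussian vectors or variables. $\mathrm{KL}(Z)$ is the relative entropy of the law of $Z$ with respect to the standard Gaussian law of the same dimension, and $W_2$ is the quadratic Wasserstein distance. For $\theta\in\mathbb R^n$, $\nu_\theta$ is the empirical law of the coordinates of $\sqrt n\,\theta$. The number of outliers is $o$, while $\mathrm o(\cdot)$ and $\mathcal O(\cdot)$ are Landau symbols. We assume $p\ge2$.

**Definition 1 (Augmented RE constant).** Fix $c\ge1$, $\gamma>0$ and integers $s,o$. Then $\kappa(A)$ is the infimum of $\|Ab-\theta\|_2/\|[b;\theta]\|_2$ over nonzero $[b;\theta]$ such that, for some $|S|=s$ and $|O|=o$,
$$
\gamma\|b_{S^c}\|_1+\|\theta_{O^c}\|_1\le c\,(\gamma\|b_S\|_1+\|\theta_O\|_1).\tag{2}
$$
For matrices $[B;\Theta]$, define $\kappa^{\rm mat}(A)$ in the same way with Frobenius norms. In (2), $S$ is then a set of entries of $B$, $O$ is a set of rows of $\Theta$, and $\Theta$ is measured by $\|\cdot\|_{2,1}$.

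Section 3 gives two examples. Section 4 states the explicit results, which Section 5 compares with earlier work. Section 6 contains the entropic inequalities, and Section 7 outlines the proofs given in Sections 8 and 9.

## 3. Motivating examples

**Example 1 (Robust Lasso).** One observes $y=X^{(n)}b^*-\theta^*+\text{noise}$ and penalizes least squares by a multiple of $\gamma\|b\|_1+\|\theta\|_1$ [17]. The estimation error satisfies (2), and the risk bound deteriorates as $\kappa(X^{(n)})$ decreases. An adversary who controls $o$ observations may alter their features as well as their labels.

**Example 2 (Robust precision matrix estimation).** In [3], a few rows of a Gaussian sample are corrupted and $\Sigma^{-1}$ is estimated by convex programming. The guarantee requires a lower bound on $\kappa^{\rm mat}(X^{(n)})$ for the corrupted sample.

## 4. Main results

**Assumption 1.** $X=G+E_0+E_1+E_2$, where $G$ has i.i.d. $\mathcal N_p(0,\Sigma)$ rows, $E_0$ is independent of $G$, and $E_1$ has at most $o$ nonzero rows. The matrices $E_1,E_2$ may depend on $G$ arbitrarily, and each $\|E_i\|_\Sigma$ is finite.

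As in [23], independent Gaussian contamination is absorbed in $G$. Let $\varrho_0\le\varrho\|E_0\|_\Sigma$ be the largest Euclidean norm of a column of $E_0^{(n)}$.

**Theorem 1 (The vector case).** *Grant Assumption 1. For $k>0$ and $\delta\in(0,1)$, set*
$$
\eta=\frac{1+5.5\sqrt k+5\sqrt{o\log(en/o)}+\sqrt{2\log(1/\delta)}}{\sqrt n},
$$
$$
\mathsf c_1=(1-\eta)\,\sigma(\|E_0+E_1\|_\Sigma)-\|E_2\|_\Sigma,\quad
\mathsf c_2=\frac{(\varrho+2\varrho_0)\tau(p,k)}{\sqrt n},\quad
\mathsf c_3=\frac{2\tau(n,k)}{\sqrt n}.
$$
*With probability at least $1-\delta$, for all $b,\theta$,*
$$
\|X^{(n)}b-\theta\|_2\ge\mathsf c_1\|[\Sigma^{1/2}b;\theta]\|_2-\mathsf c_2\|b\|_1-\mathsf c_3\|\theta\|_1.
$$

If $E_2=0$ and $\eta<1$, the leading coefficient is positive however large $E_0$ and $E_1$ are.

**Theorem 2 (The matrix case).** *On the same event, all matrices $B,\Theta$ satisfy*
$$
\|X^{(n)}B-\Theta\|_{2,2}\ge\mathsf c_1\|[\Sigma^{1/2}B;\Theta]\|_{2,2}-\mathsf c_2\|B\|_{2,1}-\mathsf c_3\|\Theta\|_{2,1}.
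$$

**Corollary 1.** *If $\Sigma\succeq\kappa_0^2I$ with $0<\kappa_0\le1$, then on this event $\kappa(X^{(n)})$ and $\kappa^{\rm mat}(X^{(n)})$ are at least*
$$
\mathsf c_1\kappa_0-(1+c)\max(\mathsf c_2/\gamma,\mathsf c_3)\sqrt{\gamma^2s+o}.
$$

*Proof.* By (2) and Cauchy–Schwarz, $\gamma\|b\|_1+\|\theta\|_1\le(1+c)\sqrt{\gamma^2s+o}\,\|[b;\theta]\|_2$. Insert this in Theorem 1. The matrix case is the same, because $\|B\|_{2,1}$ is at most the entrywise $\ell_1$-norm. ∎

Our exact results concern the regime
$$
n\to\infty,\qquad p/n\to\infty,\qquad \log p=\mathrm o(n).\tag{3}
$$

**Theorem 3 (The exact RE constant).** *Assume (3), $s,o\ge1$, $o+\gamma^2s=\mathrm o(n)$, and*
$$
sL/n\to\alpha,\qquad oL/(\gamma^2n)\to\omega,\qquad \alpha,\omega\in[0,\infty).
$$
*Fix $c$ and $\mu\ge0$. Let $\kappa_n$ be the infimum of $\kappa((G+E)^{(n)})$ over all $E$ with at most $o$ nonzero rows and $\|E\|_\Sigma\le\mu$. If $\Sigma=I$, then $\kappa_n$ converges in probability to*
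$$
\kappa_*(c)=\min\Big[\sqrt{a^2x^2+\big(t-(\mu+y)a\big)_+^2}-c\big(a\sqrt{2\alpha}+t\sqrt{2\omega}\big)\Big]_+.
$$
*The minimum is over $a,t,y\ge0$ and $x>0$ such that*
$$
a^2+t^2=1,\qquad x^2-1-2\log x+y^2\le2\alpha.
$$
*If $\Sigma\succeq I$ and $\varrho$ is fixed, then $\kappa_n\ge\kappa_*(c\varrho)-\mathrm o_P(1)$.*

For $p\ge n^{1+\epsilon}$ with $\epsilon>0$ fixed, the conditions on $s,o,\gamma$ cover the scaling of [17, 23], namely $\gamma^2\asymp\log p/\log n$ and $s\log p+o\log n=\mathcal O(n)$. If $\alpha=\omega=0$, then $\kappa_*=\sigma(\mu)$.

## 5. Consequences in robust estimation

### 5.1 Augmented RE for the Robust Lasso

First, Theorem 1 contains (1). Take $E_2=E$, $E_0=E_1=0$, $o=0$, $k=1$ and $\delta=2e^{-n/297}$. For all $n\ge208$, the constants $(0.24,36,33)$ become $(0.46,1.8,2.9)$.

Second, for $E=0$, $\varrho\le1$ and $n\ge100$, [8, Theorem 2] gives
$$
\mathsf c_1=\tfrac34-\tfrac{17.5+9.6\sqrt{2\log(2/\delta)}}{\sqrt n},\qquad
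\mathsf c_2=3.6\sqrt{\tfrac{2\log p}n},\qquad
\mathsf c_3=2.4\sqrt{\tfrac{2\log n}n}.
$$
Theorem 1 with $k=1$ improves all three. The inequalities of [7, 15, 22] cover sub-Gaussian rows, which ours do not, and [7] gives a leading constant near one on sets of small Gaussian width. They do not cover corrupted designs or determine the RE constant when $\alpha>0$.

Third, a single corrupted row of Mahalanobis length $0.24\sqrt n$ makes (1) void. The extension sketched in [8, Section 5] needs bounded entries and $(so+o^2)\log(np)\lesssim n$. Theorem 1 needs neither. For deterministic matrices with random perturbations and no vector $\theta$, see [1].

Fourth, the coefficients are optimal. Assume (3), $\Sigma=I$, $E_0=E_2=0$, $\|E_1\|_\Sigma=\mu$ and $o=\mathrm o(n)$. If $\delta=1/n$ and $k/n\to0$ slowly, then $\mathsf c_1\to\sigma(\mu)$, $\mathsf c_2\sim\sqrt{2L/n}$, and $\sqrt n\,\mathsf c_3\to\infty$ as slowly as we wish. Consider any inequality of this form with $\mathsf c_2,\mathsf c_3\to0$.

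- Take $E_1^{(n)}=\mu e_1e_1^\top$, $b=ae_1$ and $\theta=te_1$. The left side tends to $\sqrt{a^2+(t-\mu a)^2}$, whose minimum on the unit circle is $\sigma(\mu)$.
- Take $E=0$, $\theta=0$ and $b=e_1+d$, where $d$ spreads $\ell_1$-mass $\sqrt{n/(2L)}$ evenly over $n$ other coordinates. By Lemma 6 below, a signed permutation $b'$ of $b$ has $\|G^{(n)}b'\|_2\to0$. Hence $\mathsf c_2\ge(\mathsf c_1-\mathrm o(1))\sqrt{2L/n}$.
- Suppose $E=0$, $\mathsf c_1\to1$ and $\mathsf c_3\le T/\sqrt n$. Take $b=e_1$ and $\theta_i=n^{-1/2}G_{i1}1_{|G_{i1}|>T}$. With $m_r=\mathbb E|g|^r1_{|g|>T}$, we get $Tm_1\ge\sqrt{1+m_2}-\sqrt{1-m_2}\ge m_2$, which is false.

### 5.2 Augmented RE for Example 2

To apply (1), [23] suggests preprocessing the data until $\|E\|_\Sigma\le0.2$. By Corollary 1, the matrix RE condition holds for every fixed value of $\|E\|_\Sigma$. For instance, with $\gamma=1$ it suffices that $(s+o)\log(np)/n$ be smaller than a constant depending on that value and on $c,\varrho,\kappa_0$.

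## 6. General versions of the main theorems

The next bounds use the whole distribution of the coordinates of $\theta$. For $\alpha,a\ge0$, define
$$
D_\alpha(a,\theta)=\inf\big\{\|aZ-V\|_{\mathbb L^2}:\ \mathrm{KL}(Z)\le\alpha,\ V\sim\nu_\theta\big\},
$$
where the infimum is over joint laws of two real random variables.

**Theorem 4 (Arbitrary covariance).** *Fix $0\le s\le p$, $k>0$ and $\delta\in(0,1)$, and let $\alpha=n^{-1}\log\binom ps$. With probability at least $1-\delta$, for all $E,b,\theta$ and all $|S|=s$,*
$$
\|(G+E)^{(n)}b-\theta\|_2\ge D_\alpha(a,\theta-E^{(n)}b)-\frac{\varrho\,\tau(p,k)}{\sqrt n}\|b_{S^c}\|_1-Ca\Big(\frac{1+\sqrt\alpha}{n^{1/4}}+\sqrt{\frac{s+k+\log(1/\delta)}n}\Big).
$$
*Here $a=\|\Sigma^{1/2}b\|_2$ and $C$ is an absolute constant.*

To be optimal at every point, a bound must also use the whole profile of $b$. Let $\ell_j=\log(ep/j)$. Call a random vector $Z\in\mathbb R^p$ *admissible* if
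$$
n\,\mathrm{KL}\big((Z_j)_{j\in J}\big)\le\sum_{j\in J}\ell_j\qquad\text{for every }J\subset[p].
$$
Define
$$
\Lambda(b,\theta)=\inf\big\{\|\langle b^\sharp,Z\rangle-V\|_{\mathbb L^2}:\ Z\text{ admissible},\ V\sim\nu_\theta\big\},\qquad
\|b\|_*=\|b\|_2+\sqrt{L/n}\,\|b\|_1.
$$
Thus $\Lambda^2$ is the value of a deterministic convex program in the law of $(Z,V)$.

**Theorem 5 (The pointwise optimal inequality).** *Assume (3) and $\Sigma=I$.*

*(i) There is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, for all $E,b,\theta$,*
$$
\|(G+E)^{(n)}b-\theta\|_2\ge\Lambda(b,\theta-E^{(n)}b)-\varepsilon_n\|b\|_*.
$$

*(ii) For every deterministic sequence $(E,b,\theta)$ with $\|b\|_*+\|\theta-E^{(n)}b\|_2$ bounded,*
$$
\min_{P,Q}\|(G+PEQ^\top)^{(n)}Qb-P\theta\|_2=\Lambda(b,\theta-E^{(n)}b)+\mathrm o_P(1),
$$
*where $P$ ranges over permutation matrices and $Q$ over signed permutation matrices.*

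By (ii), any deterministic lower bound that holds with high probability and is invariant under these rearrangements is at most $\Lambda+\mathrm o(1)$ on such sequences. This covers bounds written with $\ell_q$-norms, sorted norms, sparsities and the spectral norm of $E$. We claim exactness only for $\Sigma=I$ under (3).

## 7. Outline of the proofs

### 7.1 Lower bounds

Theorems 1 and 4 come from an exponential form of Gordon's inequality [12], a device due to Stojnic [20]. We apply it to arbitrary Lipschitz functions, which avoids the splitting and peeling of [23]. Outer bounds combining Wasserstein and entropy balls appear in the work of Montanari and Zhou [16] on dense projections with $p\asymp n$.

Theorem 5(i) rests on counting. Selecting the column that receives the $j$-th largest coefficient costs about $\ell_j$ units of entropy, so a random row of the selected matrix is nearly admissible. The $\ell_j$ are the squared Slope weights [4], up to normalization.

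### 7.2 Attainment

We place the large coordinates of $b$ by a truncated second moment argument. Truncating over all subsets follows the nonhierarchical random energy model of [6]. Grouping the columns comes from sparse regression codes [24], and amplifying a small probability by concentration goes back to [11]. The large entries of $\theta$ are matched by Gaussian shifts. The small coordinates of $b$ are then aligned with the residual.

Related sharp constants appear in [9] for sparse eigenvalues at fixed sparsity, and in [10, 13] for exact recovery.

## 8. Proofs of the theorems

We use the following standard facts [2, 14, 21].

- **(F1)** If $f$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2/2}$ and $\operatorname{Var}f(g)\le1$.
- **(F2)** $W_2(Z,g)^2\le2\,\mathrm{KL}(Z)$.
- **(F3)** KL is convex in the law, is superadditive over disjoint groups of coordinates, and does not increase under orthogonal projection. On the line it is also convex in the quantile function. For $g$ independent of $Z$ and $\rho\in[0,1]$, $\mathrm{KL}(\sqrt\rho Z+\sqrt{1-\rho}\,g)\le\rho\,\mathrm{KL}(Z)$.
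- **(F4)** If $Z$ is real and $\mathbb EZ^2=v$, then $2\,\mathrm{KL}(Z)\ge v-1-\log v$.

Let $B$ be an event of probability $\pi$. The average of $\mathrm{KL}(Z|B)$ and $\mathrm{KL}(Z|B^c)$ with weights $\pi,1-\pi$ exceeds $\mathrm{KL}(Z)$ by the mutual information of $Z$ and $1_B$. This is at most the entropy of $1_B$, hence at most $C\sqrt\pi$. Applying (F2) on $B$ gives, for every unit vector $u$,
$$
(1-\pi)\mathrm{KL}(Z|B^c)+\tfrac12\big(\|\langle u,Z\rangle1_B\|_{\mathbb L^2}-\sqrt\pi\big)^2\le\mathrm{KL}(Z)+C\sqrt\pi.\tag{4}
$$

Write $G=\Gamma\Sigma^{1/2}$, with $\Gamma$ a standard Gaussian matrix. Lemmas 1–4 are proved in the Appendix.

**Lemma 1 (Comparison).** *Let $(v_t)$ be unit vectors, $\varphi(t)\ge0$, and $w=\mathbb E\sup_t[\langle h,v_t\rangle-\varphi(t)]$. For every 1-Lipschitz $F$ and $\lambda>0$,*
$$
\mathbb E\exp\Big(\lambda\sup_t[F(\Gamma v_t)-\varphi(t)]\Big)\le e^{\lambda w}\,\mathbb Ee^{\lambda F(g)}.
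$$

**Lemma 2 (Width).** *Take finitely many vectors $x_j$ with $\|x_j\|_2\le1$, numbers $\tau_j>0$, and a subspace $U$ of dimension at most $s$. Put $K=-\sum_j\log(1-e^{-\tau_j^2/2})$. Then*
$$
\mathbb E\sup\Big\{\langle h,v\rangle-\sum_j\tau_j|\beta_j|:\ \|v\|_2\le1,\ v-\sum_j\beta_jx_j\in U\Big\}\le\sqrt s+\sqrt{2K}.
$$
*A group of at most $m$ vectors with $\tau_j=\tau(m,k)$ contributes at most $k$ to $K$.*

### 8.1 Proof of Theorems 1 and 2

Condition on $E_0$. We may assume $\mathsf c_1>0$. Define the positively homogeneous function
$$
\psi(u)=\inf\big\{\tau(n,k)\|\theta\|_1+\varrho_0\tau(p,k)\|b\|_1:\ u-\theta+E_0^{(n)}b\text{ is }o\text{-sparse}\big\}.
$$
The variable $W=\sup_{\|u\|_2\le1}[\langle g,u\rangle-\psi(u)]\ge0$ is a maximum of $\binom no$ functions of $g$. Each is 1-Lipschitz and has mean at most $\sqrt o+2\sqrt k$ by Lemma 2. Thus (F1) gives
$$
\mathbb EW\le2\sqrt k+2.5\sqrt{o\log(en/o)}.
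$$

Let $R^2=1+\|u\|_2^2$. Then $\|g/\sqrt n-u\|_2^2=R^2-y$, where
$$
y\le(1-\|g\|_2^2/n)_++2\big(\psi(u)+W\|u\|_2\big)/\sqrt n.
$$
We have $\sqrt{R^2-y}\ge R-y_+/R$ and $R\ge\max(1,\|u\|_2)$. So the 1-Lipschitz function
$$
F(z)=\sup_u\Big[\sqrt{n(1+\|u\|_2^2)}-\|z-\sqrt n\,u\|_2-2\psi(u)\Big]
$$
satisfies $F(g)\le\sqrt n(1-\|g\|_2^2/n)_++2W$. Therefore $\mathbb EF(g)\le1+2\mathbb EW$.

Apply Lemma 1 to the unit vectors $\Sigma^{1/2}b$ with $\varphi(b)=\varrho\tau(p,k)\|b\|_1$. Lemma 2 gives $w\le\sqrt{2k}$. By (F1) and Chernoff's bound, $\sup_b[F(Gb)-\varphi(b)]\le\eta\sqrt n$ with probability at least $1-\delta$. By homogeneity, all $b,u$ then satisfy
$$
\|G^{(n)}b-u\|_2\ge(1-\eta)\|[\Sigma^{1/2}b;u]\|_2-\big(\varphi(b)+2\psi(u)\big)/\sqrt n.
$$
This is immediate when $\Sigma^{1/2}b=0$.

Take $u=\theta-(E_0+E_1)^{(n)}b$. The pair $(b,\theta)$ is feasible in the definition of $\psi(u)$. With $\mu=\|E_0+E_1\|_\Sigma$, we have $\|\theta\|_2\le\|u\|_2+\mu\|\Sigma^{1/2}b\|_2$. The matrix $\left(\begin{smallmatrix}1&0\\ \mu&1\end{smallmatrix}\right)$ has norm $1/\sigma(\mu)$, so
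$$
\|[\Sigma^{1/2}b;u]\|_2\ge\sigma(\mu)\|[\Sigma^{1/2}b;\theta]\|_2.
$$
The triangle inequality for $E_2$ completes the proof of Theorem 1.

For Theorem 2 we argue column by column, as in [23]. Move the negative terms to the left and take the $\ell_2$-norm over columns. Then use Minkowski's inequality $(\sum_l\|B_{\bullet l}\|_1^2)^{1/2}\le\|B\|_{2,1}$, and likewise for $\Theta$. ∎

### 8.2 Proof of Theorem 4

Put $d_\beta(\theta)=D_\beta(1,\theta)$. This is 1-Lipschitz in $\theta$ and nonincreasing in $\beta$. On the line, $W_2$ is the $\mathbb L^2$-distance between quantile functions, so (F3) makes $d_\beta$ convex in $\beta$. For $\beta<\beta'$, interpolate a quantile function of entropy at most $\beta'$ with the Gaussian one, using weights $\beta/\beta'$ and $1-\beta/\beta'$. By (F2),
$$
d_\beta\le d_{\beta'}+(1-\beta/\beta')\sqrt{2\beta'}\le d_{\beta'}+\sqrt{2(\beta'-\beta)}.\tag{5}
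$$

**Lemma 3 (Histogram).** *Let $n'=n-\sqrt n/2$. There is a function $H\ge0$ on $\mathbb R^n$ such that $d_{H(z)}(z/\sqrt n)\le n^{-1/4}$ and $\mathbb Ee^{n'H(g)}\le e^{C\sqrt n}$.*

For $r\ge0$, let $F_r=\inf_{\beta\ge0}(d_\beta+r\beta)$. Then $F_r(g/\sqrt n)\le n^{-1/4}+rH(g)$. Set
$$
\beta=\frac{n\alpha+C\sqrt n+\log(n/\delta)}{n'},\qquad \varphi_S(b)=\varrho\tau(p,k)\|b_{S^c}\|_1.
$$
Apply Lemma 1 to $z\mapsto\sqrt nF_r(z/\sqrt n)$ with $\lambda=n'/(r\sqrt n)$. By Lemmas 2 and 3 and Markov's inequality, for fixed $S$ and $r>0$, with probability at least $1-\delta e^{-n\alpha}/n$,
$$
F_r(G^{(n)}b)\le\frac{\varphi_S(b)+\sqrt s+\sqrt{2k}}{\sqrt n}+n^{-1/4}+r\beta\tag{6}
$$
whenever $\|\Sigma^{1/2}b\|_2=1$. Take a union bound over $S$ and over $r\in\{(i/n)\sqrt{2/\beta}:i\in[n]\}$.

Fix $b$ and evaluate all functions at $G^{(n)}b$. Let $-r_*$ be a subgradient of $d_\bullet$ at $\beta$. Then $0\le r_*\beta\le d_0-d_\beta\le\sqrt{2\beta}$, so some grid point $r\ge r_*$ has $(r-r_*)\beta\le\sqrt{2\beta}/n$. Since $F_r\ge F_{r_*}=d_\beta+r_*\beta$, (5) and (6) give
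$$
d_\alpha(G^{(n)}b)\le\frac{\varphi_S(b)+\sqrt s+\sqrt{2k}}{\sqrt n}+n^{-1/4}+\frac{\sqrt{2\beta}}n+\sqrt{2(\beta-\alpha)}.
$$
Here $\beta-\alpha\le C(1+\alpha)/\sqrt n+C\log(1/\delta)/n$. Conclude by homogeneity and by $d_\alpha(u)\le d_\alpha(G^{(n)}b)+\|G^{(n)}b-u\|_2$ with $u=\theta-E^{(n)}b$. The case $a=0$ is immediate. ∎

### 8.3 Proof of Theorem 5(i)

Let $\mathsf M(b,\theta)=\min_{P,Q}\|G^{(n)}Qb-P\theta\|_2$ and $\|d\|_\sharp=\sum_jd_j^\sharp\sqrt{2\ell_j/n}$.

**Lemma 4 (Continuity).** *Assume (3) and $\Sigma=I$. For admissible $Z$ and all $d\in\mathbb R^p$,*
$$
\|\langle d,Z\rangle\|_{\mathbb L^2}\le\|d\|_\sharp+\sqrt{\|d\|_\infty\|d\|_1}+\sqrt{2/n}\,\|d\|_1.\tag{7}
$$
*Both $\|d\|_\sharp$ and $\|\langle d,Z\rangle\|_{\mathbb L^2}$ are at most $C\|d\|_*$. With probability tending to one, $\|G^{(n)}d\|_2\le C(\|d\|_2+\|d\|_\sharp)$ for all $d$.*

Since $\Lambda$ is homogeneous and 1-Lipschitz in $\theta$, it suffices to show that $\Lambda(b,G^{(n)}b)\to0$ in probability, uniformly over $\|b\|_*\le1$. As $\mathsf M(b,G^{(n)}b)=0$, Lemma 4 reduces this to
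$$
\sup(\Lambda-\mathsf M)\le\mathrm o_P(1),\tag{8}
$$
where the supremum is over $b=b^\sharp$ with $\|b\|_*\le1$ and nonincreasing $\theta$ with $\|\theta\|_2\le C$. On the event of Lemma 4, both functions are Lipschitz on this set for the norm $\|b\|_*+\|\theta\|_2$.

*Step 1: a small net.* The part $d$ of $b$ with indices above $p/L$ has $\|d\|_1\le\sqrt{n/L}$ and $\|d\|_\infty\le\sqrt{nL}/p$. Hence $\|d\|_\sharp\le C\sqrt{(\log L)/L}$. By Lemma 4, deleting $d$ changes $\Lambda$ and $\mathsf M$ by $\mathrm o(1)$.

Fix $\epsilon\in(0,1)$. Cut the positive integers into consecutive blocks, the block starting at $j$ having length $\lceil\epsilon j\rceil$. Replace $b$ by its minimum on each block, and call the result $\bar b$. Every upper level set of $b$ loses at most a fraction $\epsilon$ of its elements, so
$$
\|b-\bar b\|_1\le\epsilon\|b\|_1,\qquad \|b-\bar b\|_2^2\le\|b\|_2^2-\|\bar b\|_2^2\le\epsilon\|b\|_2^2.
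$$
Treat the positive and negative parts of $\theta$ likewise, the latter from the right end. The resulting pairs lie in a space of dimension $\mathcal O(\epsilon^{-1}\log p)=\mathrm o(n)$. They therefore contain an $\epsilon$-net with $e^{\mathrm o(n)}$ points.

*Step 2: an admissible vector.* Fix a net point $(b,\theta)$. Let $[q]$ be the union of the blocks contained in $[1,p/L]$. A minimizer in $\mathsf M$ assigns a signed column of $G$ to each $j\in[q]$ and selects a permutation $\theta'$ of $\theta$. Shuffle the assignment uniformly within each block. This leaves the residual unchanged. Let $\Xi$ be the $n\times q$ matrix of assigned columns.

Let $k_j\ge\epsilon j/2$ be the length of the block containing $j$. Recall that $k(k-1)\cdots(k-r+1)\ge(k/e)^r$. Given $G$, a prescribed assignment on $J\subset[q]$ thus has probability at most $\prod_{j\in J}e/k_j$. There are at most $(2p)^{|J|}$ assignments, and each fixed one yields a standard Gaussian matrix. So the columns $\Xi_J$ have density at most $\prod_{j\in J}2ep/k_j$ with respect to the Gaussian law. Since $\ell_j\ge\log(eL)$ on $[q]$,
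$$
\mathrm{KL}(\Xi_J)\le(1+\zeta)\sum_{j\in J}\ell_j,\qquad \zeta=\frac{\log(4/\epsilon)}{\log(eL)}\to0.
$$

Draw $i$ uniformly and independently from $[n]$. Let $Z$ be row $i$ of $\Xi$, completed by independent Gaussians, and let $V=\sqrt n\,\theta'_i$. Then $V\sim\nu_\theta$ and $\mathbb E(\langle b,Z\rangle-V)^2=\mathbb E\mathsf M^2$. By (F3), $n\,\mathrm{KL}(Z_J)\le\mathrm{KL}(\Xi_J)$. Replacing $Z$ by a fresh Gaussian vector with probability $\zeta$ makes it admissible, by convexity. Therefore
$$
\Lambda(b,\theta)^2\le\mathbb E\mathsf M(b,\theta)^2+C\zeta.
$$

*Step 3: concentration.* The variable $\mathsf M(b,\theta)$ is $n^{-1/2}$-Lipschitz in $G$. By (F1), for large $n$, $\mathsf M\ge\Lambda-2\epsilon$ outside an event of probability $e^{-n\epsilon^2/2}$. A union bound over the net shows that the supremum in (8) is at most $C\sqrt\epsilon$ with probability tending to one. Let $\epsilon\to0$. ∎

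### 8.4 Proof of Theorem 5(ii)

The minimum in (ii) equals $\mathsf M(b,\theta-E^{(n)}b)$, so we may take $E=0$. Put $p'=\lfloor p/L\rfloor$.

**Lemma 5 (Large coordinates).** *Let $1\le m=\mathcal O(n/L)$. Let $b=b^\sharp$ be supported on $[m]$, with $b,\theta$ deterministic and $\|b\|_2+\|\theta\|_2$ bounded. There are permutations $b'$ of $b$ and $\theta'$ of $\theta$ such that*
$$
\|G^{(n)}b'-\theta'\|_2\le\Lambda(b,\theta)+\mathrm o_P(1).
$$
*They depend only on the first $p'$ columns of $G$, and $b'$ is supported on $[p']$.*

*Proof.* Write $\Lambda=\Lambda(b,\theta)$. Take $(Z,V)$ within $1/n$ of this infimum and keep only the first $m$ coordinates of $Z$. Let $N=\lfloor p'/m\rfloor$. Since $\sum_{j\le m}\ell_j\le m(\ell_m+1)$,
$$
\mathrm{KL}(Z)\le C,\qquad n\,\mathrm{KL}(Z_J)\le|J|\log N+Cm\log L\quad(J\subset[m]),\tag{9}
$$
and $m\log L=\mathrm o(n)$. Fix a large $T$. Below, $C$ does not depend on $T$, and $n$ is large given $T$.

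*Step 1: separating the large values of $V$.* Set
$$
B=\{|V|>T\},\quad O=\{i:\sqrt n|\theta_i|>T\},\quad t=\|\theta_O\|_2,\quad u=\theta_O/t,\quad x=\mathbb E[ZV1_B]/t,
$$
with $u=x=0$ if $O$ is empty. Let $B'$ be the union of $B$ and the event that the Gaussian-relative density of $Z$, evaluated at $Z$, exceeds $e^{T^4}$. By Markov's inequality, $\mathbb P(B'\setminus B)\le C/T^4$ and $\mathbb P(B')\le C/T^2$.

Let $(Z^\circ,V^\circ)$ have the law of $(Z,V)$ conditioned on the complement of $B'$. Every marginal of $Z^\circ$ has relative density at most $2e^{T^4}$. Cauchy–Schwarz gives $\|\langle x_J,Z_J\rangle1_{B'}\|_{\mathbb L^2}\ge\|x_J\|_2^2$. Hence (4) implies $\|x\|_2\le C$ and
$$
\mathrm{KL}(Z_J^\circ)+\tfrac12\|x_J\|_2^2\le\mathrm{KL}(Z_J)+C/T.\tag{10}
$$

*Step 2: a planted matrix.* Let $\Xi$ be an $n\times m$ matrix with independent rows. For $i\notin O$, the pair $(\Xi_i,V_i^\circ)$ is a copy of $(Z^\circ,V^\circ)$. For $i\in O$, let $\Xi_i\sim\mathcal N(\sqrt n\,u_ix,I)$. Let $f_J$ be the relative density of the columns $\Xi_J$, and put $f=f_{[m]}$.

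The rows in $O$ contribute to $\log f_J(\Xi_J)$ a Gaussian variable with mean $n\|x_J\|_2^2/2$ and variance $n\|x_J\|_2^2$. The other rows contribute i.i.d. terms $Y_i$ with mean $\mathrm{KL}(Z_J^\circ)$. These satisfy $Y_i\le T^4+\log2$ and $\mathbb Ee^{-Y_i}\le1$, so they are subexponential uniformly in $J$ and $n$. By Bernstein's inequality, a deviation of $n/T$ has exponentially small probability. As $2^m=e^{\mathrm o(n)}$, (9) and (10) show that, with probability tending to one,
$$
f_J(\Xi_J)\le N^{|J|}e^{Cn/T}\qquad\text{for all }J\subset[m].\tag{11}
$$

Let $\tilde\theta_i$ equal $\theta_i$ on $O$ and $V_i^\circ/\sqrt n$ elsewhere. By Cauchy–Schwarz, $(\langle b,x\rangle-t)^2\le\mathbb E[(\langle b,Z\rangle-V)^21_B]$. Adding the contributions of $O$ and $O^c$ gives
$$
\mathbb E\|\Xi^{(n)}b-\tilde\theta\|_2^2\le\Lambda^2+C/T^2.
$$
The laws of $V^\circ$ and of $V$ given $B^c$ live on $[-T,T]$ and differ by at most $C/T^4$ in total variation. Their $W_2$-distance is thus at most $C/T$. Empirical measures converge in $W_2$ uniformly over laws on $[-T,T]$. So, with probability tending to one, $\tilde\theta$ is within $C/T$ of a permutation of $\theta$.

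By Markov's inequality, $\Xi$ therefore belongs with probability at least $1/(CT)$ to the set $\mathcal E$ of matrices that satisfy (11) and
$$
\min_P\|\Xi^{(n)}b-P\theta\|_2\le\Lambda+C/\sqrt T.
$$

*Step 3: the second moment.* Form $m$ disjoint groups of $N$ columns among the first $p'$. For $\iota\in[N]^m$, let $G_\iota$ consist of column $\iota_j$ of group $j$, for $j\in[m]$. Set
$$
Y=N^{-m}\sum_\iota(f1_{\mathcal E})(G_\iota).
$$
Then $\mathbb EY=\mathbb P(\Xi\in\mathcal E)\ge1/(CT)$. If $\iota,\iota'$ agree exactly on $J$, integrating out the other columns of $G_{\iota'}$ gives
$$
\mathbb E[(f1_{\mathcal E})(G_\iota)f(G_{\iota'})]=\mathbb E[(f1_{\mathcal E}f_J)(G_\iota)]\le N^{|J|}e^{Cn/T}.
$$
Such pairs form a fraction at most $N^{-|J|}$ of all pairs. Hence $\mathbb EY^2\le2^me^{Cn/T}$, and $\mathbb P(Y>0)\ge e^{-2Cn/T}$.

The variable $\min_{\iota,P}\|G_\iota^{(n)}b-P\theta\|_2$ is $C/\sqrt n$-Lipschitz in $G$, and is at most $\Lambda+C/\sqrt T$ when $Y>0$. By (F1), it is at most $\Lambda+C'/\sqrt T$ with probability tending to one. Let $T\to\infty$. ∎

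**Lemma 6 (Small coordinates).** *In the setting of Lemma 5, let $d$ be deterministic and supported outside $[m]$, with $\|d\|_*$ bounded. Then*
$$
\mathsf M(b+d,\theta)\le\big(\Lambda(b,\theta)-\|d\|_\sharp\big)_++\|d\|_2+\mathrm o_P(1).
$$

*Proof.* Place $b$ by Lemma 5 and write $\theta'-G^{(n)}b'=ru$, with $r\ge0$ and $\|u\|_2=1$. Put the $p'-m$ smallest remaining coordinates on the unused columns in $[p']$. They have $\|\cdot\|_*$-norm $\mathrm o(1)$ and are negligible by Lemma 4.

Let $G'$ consist of the other $p-p'$ columns. Given the first $p'$ columns, $h=G'^\top u$ is standard Gaussian and independent of $(I-uu^\top)G'$. Place the rest of $d$ in the order of $|h|$, with matching signs. Its image has component $n^{-1/2}\sum_jd_j^\sharp h_j^\sharp$ along $u$.

Let $t_j=\sqrt{2\ell_j}-1-L^{1/4}$. For $t>0$ we have $\mathbb P(|g|>t)\ge\frac12e^{-(t+1)^2/2}$. So when $t_j>0$, the expected number of coordinates of $|h|$ above $t_j$ is at least $je^{\sqrt L/2}/11$. Chebyshev's inequality gives $\mathbb Eh_j^\sharp\ge(1-\mathrm o(1))t_j$, uniformly in $j$. Since $\|d\|_1=\mathcal O(\sqrt{n/L})$, (F1) shows that the component along $u$ is at least $\|d\|_\sharp-\mathrm o_P(1)$.

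Flipping the signs one at a time moves this component to its negative, in steps of size $\mathcal O_P(\sqrt{\log p/n})=\mathrm o_P(1)$. We can thus make it equal to $\min(r,\|d\|_\sharp)+\mathrm o_P(1)$. The placement is independent of $(I-uu^\top)G'$ given the first $p'$ columns, so the orthogonal component has norm at most $\|d\|_2+\mathrm o_P(1)$. ∎

To finish, take $b=b^\sharp$, $m=\lceil Kn/L\rceil$ and $d=b-b_{[m]}$. Then $\|d\|_2\le\sqrt{\|d\|_\infty\|d\|_1}\le C/\sqrt K$. By (7),
$$
\Lambda(b_{[m]},\theta)\le\Lambda(b,\theta)+\|d\|_\sharp+C/\sqrt K+\mathrm o(1).
$$
Lemma 6 yields $\mathsf M(b,\theta)\le\Lambda(b,\theta)+2C/\sqrt K+\mathrm o_P(1)$. Let $K\to\infty$. The reverse inequality is part (i). ∎

### 8.5 Proof of Theorem 3

*Lower bound.* Apply Theorem 4 with $k=n/L$ and $\delta=1/n$. Then $\tau(p,k)\sim\sqrt{2L}$ and $n^{-1}\log\binom ps\le\alpha+\mathrm o(1)$. Normalize a point of (2) so that $a=\|\Sigma^{1/2}b\|_2$ and $t=\|\theta\|_2$ satisfy $a^2+t^2=1$. As $\|b\|_2\le a$, the $\ell_1$ term in Theorem 4 is at most $c\varrho(a\sqrt{2\alpha}+t\sqrt{2\omega})+\mathrm o(1)$.

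Moreover, $\|\theta\|_1\le c\gamma\sqrt s+(1+c)\sqrt o=\mathrm o(\sqrt n)$. So there is a set of $\mathrm o(n)$ rows, containing the nonzero rows of $E$, outside which $\theta$ has norm $\mathrm o(1)$. In a coupling $(Z,V)$ defining $D$, represent $V$ through a uniform row index, and let $B$ be the event that this index is in the set. Put $x=\|Z1_{B^c}\|_{\mathbb L^2}$ and $y=\|Z1_B\|_{\mathbb L^2}$.

We have $\|V1_{B^c}\|_{\mathbb L^2}=\mathrm o(1)$ and $\|V1_B\|_{\mathbb L^2}\ge t-\mu a-\mathrm o(1)$. Therefore
$$
\|aZ-V\|_{\mathbb L^2}\ge\sqrt{a^2x^2+(t-(\mu+y)a)_+^2}-\mathrm o(1).
$$
By (4) and (F4), the numbers $x,1/x,y$ are bounded and $x^2-1-2\log x+y^2\le2\alpha+\mathrm o(1)$. All errors are uniform, so compactness gives $\kappa_n\ge\kappa_*(c\varrho)-\mathrm o_P(1)$.

*Upper bound.* Let $\Sigma=I$ and take a minimizer $(a,t,x,y)$. Put $w=\min(\mu a,t)$ and choose $y'\in[0,y]$ with $ay'=\min(ay,t-w)$. Let $u=1_{[o]}/\sqrt o$ and $\theta^\circ=(t-w)u$.

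On an event of probability $o/n$, independent of $g$, set $V=(t-w)\sqrt{n/o}$ and $Z^\circ=g+y'\sqrt{n/o}$. Elsewhere set $V=0$ and $Z^\circ=xg$. Then $V\sim\nu_{\theta^\circ}$, convexity gives $\mathrm{KL}(Z^\circ)\le\alpha$, and
$$
\|aZ^\circ-V\|_{\mathbb L^2}^2\to a^2x^2+(t-(\mu+y)a)_+^2.
$$
By (5), we may arrange $\mathrm{KL}(Z^\circ)\le sL/n$ at a cost $\mathrm o(1)$.

Take fresh independent Gaussians $g_j$. Define $Z_j=Z^\circ/\sqrt s+g_j-s^{-1}\sum_{l\le s}g_l$ for $j\le s$, and $Z_j=g_j$ otherwise. For $J\subset[s]$ and $\rho=|J|/s$, (F3) gives
$$
\mathrm{KL}(Z_J)=\mathrm{KL}(\sqrt\rho Z^\circ+\sqrt{1-\rho}\,g)\le|J|L/n.
$$
Since $\ell_j\ge L$ for $j\le n$, $Z$ is admissible. For $b=a1_{[s]}/\sqrt s$, it satisfies $\langle b,Z\rangle=aZ^\circ$.

Let $d$ spread $\ell_1$-mass $c(a\sqrt s+t\sqrt o/\gamma)$ evenly over $n$ further coordinates. Then $\|d\|_2\to0$ and $\|d\|_\sharp\ge c(a\sqrt{2\alpha}+t\sqrt{2\omega})-\mathrm o(1)$. Lemma 6 provides a signed permutation $b'$ of $b+d$ and a permutation $u'$ of $u$ such that
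$$
\|G^{(n)}b'-(t-w)u'\|_2\le\kappa_*(c)+\mathrm o_P(1).
$$
The vector $[b';tu']$ satisfies (2) and has norm at least one. Take $E^{(n)}=wu'b'^\top/\|b'\|_2^2$, or $E=0$ if $w=0$. This matrix has at most $o$ nonzero rows and $\|E\|_\Sigma\le\mu$. Finally, $(G+E)^{(n)}b'-tu'$ is the residual just displayed. ∎

## 9. Appendix

*Proof of Lemma 1.* Gordon's inequality [12] concerns finite centered Gaussian arrays $A_{ij},B_{ij}$. Suppose that $\mathbb EA_{ij}A_{i'j'}\ge\mathbb EB_{ij}B_{i'j'}$, with equality when $i=i'$. Then, for all real $\psi_{ij}$, the variable $\max_i\min_j(A_{ij}+\psi_{ij})$ is stochastically dominated by $\max_i\min_j(B_{ij}+\psi_{ij})$.

Take $i=(t,y)$ with $y\in\mathbb R^n$, and $j=u$ a unit vector. With $\xi,g,h,\Gamma$ independent and standard Gaussian, set
$$
A=u^\top\Gamma v_t+\xi,\qquad B=\langle u,g\rangle+\langle h,v_t\rangle,\qquad \psi=F(y)-\langle u,y\rangle-\varphi(t).
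$$
The covariances differ by $(1-\langle u,u'\rangle)(1-\langle v_t,v_{t'}\rangle)$, so the hypothesis holds. Pass to countable dense index sets by monotone limits, first in $u$ and then in $(t,y)$. Since $F(z)=\sup_y[F(y)-\|z-y\|_2]$, we find that
$$
\xi+\sup_t[F(\Gamma v_t)-\varphi(t)]\quad\text{is dominated by}\quad F(g)+\sup_t[\langle h,v_t\rangle-\varphi(t)].
$$
Take exponential moments. The variable $\xi$ contributes exactly $e^{\lambda^2/2}$, while the last supremum contributes at most $e^{\lambda w+\lambda^2/2}$ by (F1). ∎

*Proof of Lemma 2.* Let $\Pi$ be the projection on $U^\perp$, and let $\mathcal P=\{z:|\langle z,\Pi x_j\rangle|\le\tau_j\ \forall j\}$. By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $\mathbb P(h\in\mathcal P)\ge e^{-K}$. Applying (F2) to the conditioned law gives $\mathbb E\operatorname{dist}(h,\mathcal P)\le\sqrt{2K}$. For $z\in\mathcal P$ and feasible $(v,\beta)$,
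$$
\langle h,v\rangle\le\|(I-\Pi)h\|_2+\|h-z\|_2+\sum_j\tau_j|\beta_j|.
$$
Minimize over $z$ and take expectations. The last assertion is $m\log(1+k/m)\le k$. ∎

*Proof of Lemma 3.* Put $\epsilon=n^{-1/4}$ and $I_l=[(l-\frac12)\epsilon,(l+\frac12)\epsilon)$ for $l\in\mathbb Z$. Let $N_l$ count the coordinates of $z$ in $I_l$. Mix the Gaussian laws conditioned on the $I_l$ with weights $N_l/n$, and let $H(z)$ be the relative entropy of this mixture. The mixture is within $\epsilon$ of $\nu_{z/\sqrt n}$ in $W_2$, which proves the first claim.

By the multinomial formula, a given sequence $(N_l)$ has probability at most $e^{-nH}$. The variational formula for entropy, tested on $x^2/4$, gives $nH\ge\epsilon^2\sum_lN_ll^2/16-n/2$. Summing over $(N_l)_{l\ne0}$,
$$
\mathbb Ee^{n'H(g)}\le e^{\sqrt n/4}\prod_{l\ne0}\big(1-e^{-l^2/(32n)}\big)^{-1}\le e^{C\sqrt n},
$$
because $-\log(1-e^{-x^2})$ is decreasing and integrable on $(0,\infty)$. ∎

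*Proof of Lemma 4.* If $d$ has at most $m$ nonzero coordinates, admissibility and (F2) give
$$
\|\langle d,Z\rangle\|_{\mathbb L^2}\le\|d\|_2\big(1+\sqrt{2m(\ell_m+1)/n}\big).\tag{12}
$$
In general, write $d=\sum_m(d_m^\sharp-d_{m+1}^\sharp)u_m$, where $u_m$ is the sign vector of the $m$ largest coordinates of $d$ in absolute value. By (12),
$$
\|\langle u_m,Z\rangle\|_{\mathbb L^2}\le\sqrt m+\|u_m\|_\sharp+m\sqrt{2/n}.
$$
Summing over $m$, with Cauchy–Schwarz for the first term, proves (7).

For $m=\lceil n/L\rceil$ we have $m(\ell_m+1)\le Cn$ and $\ell_m\le CL$. Splitting $d$ after its $m$ largest coordinates gives $\|d\|_\sharp\le C\|d\|_*$. Applying (12) to the first part and (7) to the second gives $\|\langle d,Z\rangle\|_{\mathbb L^2}\le C\|d\|_*$.

Finally, let $\mathcal T=\{d:\|d\|_2+\|d\|_\sharp\le1\}$. For subsets of the unit ball, the Chevet–Gordon inequality [12] states that $\mathbb E\sup_{\mathcal T}\|Gd\|_2\le\sqrt n+\mathbb E\sup_{\mathcal T}\langle h,d\rangle$. The last term is at most $\sqrt n\,\mathbb E\max_jh_j^\sharp/\sqrt{2\ell_j}\le C\sqrt n$, because
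$$
\mathbb P\big(h_j^\sharp>t\sqrt{\ell_j}\big)\le\binom pje^{-jt^2\ell_j/2}\le e^{-j\ell_j(t^2/2-1)}.
$$
Conclude by (F1). ∎
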